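\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\newcommand{\x}{\bm x}\newcommand{\y}{\bm y}\newcommand{\z}{\bm z}
\newcommand{\g}{\bm g}\newcommand{\w}{\bm w}\newcommand{\e}{\bm e}
\newcommand{\m}{\bm m}\newcommand{\bd}{\bm d}\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}\newcommand{\bp}{\bm p}\newcommand{\bq}{\bm q}
\newcommand{\B}{\mathcal B}

\title{Accelerated and Optimal Rates for the Adaptive Inertial Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Inertial Method (AIM) of Long, He, Ye and Zhang removes a fraction $\mu$ of the gradient's component along a freely chosen inertial term, and accepts a step through a test with parameter $\eta$. Its known worst-case guarantee on smooth convex functions is $O(1/k)$. We determine the best rate that the choice of inertial term and step size can guarantee. Relative to $\|\nabla f(\x^0)\|\,\|\x^0-\x^*\|$, the minimax objective gap after $k$ iterations is exactly $q^k$, where $q=\max\{1-\eta,\,2\sqrt{1-\mu}/(2-\mu)\}$. For every fixed $\mu\in(0,1)$, we then construct an inertial term from gradients alone with which AIM attains the optimal rate $O(1/N^2)$, where $N$ counts all gradient evaluations. No problem constant needs to be known. Finally, for arbitrary inertial terms with weights of order $k^{-\alpha}$, $0<\alpha\le1$, a step size rule with at most two gradient evaluations per iteration gives the rate $O(k^{-1-\alpha/10})$.
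\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min_{\x\in\mathbb R^n} f(\x),
\end{equation}
in which $f$ is convex and differentiable and has a minimizer $\x^*$. We call $f$ $D$-smooth if $\nabla f$ is $D$-Lipschitz. Long, He, Ye and Zhang \cite{aim1} approach \eqref{prob} through iterations
\[
\x^{k+1}=\x^k-\beta_k\nabla f(\x^k)+\gamma_k\m^k,\qquad
\gamma_k=\mu_k\beta_k\frac{(\m^k)^\top\nabla f(\x^k)}{\|\m^k\|^2}.
\]
In their Adaptive Inertial Method (AIM), the inertial term $\m^k$ and the weight $\mu_k\in[0,1)$ are free, while $\beta_k$ must pass a test with a parameter $\eta\in(0,1)$. Two general guarantees have been stated for smooth $f$.
\begin{itemize}
\item The main theorem of \cite{aim1} states that a constant step size $\beta$ gives
\[
f(\x^k)-f(\x^*)\le\frac{\|\x^0-\x^*\|_{\mathrm M_k}^2+C}{2k\beta},
\]
where $\mathrm M_k$ is a metric determined by $\m^k$ and $\mu_k$.
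\item The revised paper \cite{aim2} notes that distances in successive metrics need not telescope, as the first proof requires. It proves an $O(1/k)$ bound, and $o(1/k)$ on each fixed function, for arbitrary inertial terms with square-summable weights such as $\mu_k\le\eta/(k+\eta)$. It also admits certain fixed weights for particular inertial terms.
\end{itemize}
The revision does not establish an accelerated rate and leaves the best possible rate of AIM undetermined. There are two obstacles to acceleration. A step of weight $\mu$ deviates from the negative gradient by an angle of at most $\arcsin(\mu/(2-\mu))$, whereas momentum steps can be almost orthogonal to it. In addition, the test forbids any step that passes the minimum along its ray. We show that acceleration is possible under both restrictions.

\subsection*{Contributions}
Let $R=\|\x^0-\x^*\|$. All of the following bounds are independent of the dimension.
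\begin{itemize}
\item[(1)] \textbf{The exact best rate.} With a proximal inertial term and any fixed weight $\mu\in(0,1)$,
\[
f(\x^k)-f(\x^*)\le \max\Big\{1-\eta,\ \frac{2\sqrt{1-\mu}}{2-\mu}\Big\}^k\,\|\nabla f(\x^0)\|\,R .
\]
No choice of inertial terms and step sizes improves this bound, for any $k$, even by a constant factor. Theorem~\ref{thm:exact} gives the exact value for varying weights as well.
\item[(2)] \textbf{Optimal gradient complexity.} A computable version of this term gives a gap of order $DR^2/N^2$ after any number $N$ of gradient evaluations, including all inner work (Theorem~\ref{thm:opt}). It uses neither $D$ nor $R$, and the weight may be any fixed number in $(0,1)$.
\item[(3)] \textbf{A faster rate for every inertial term.} If the inertial terms are arbitrary and $\mu_k=O(k^{-\alpha})$ with $0<\alpha\le1$, a suitable step size rule gives $O(k^{-1-\alpha/10})$ (Theorem~\ref{thm:any}). This is $O(k^{-1.1})$ for the weights of \cite[Theorem 1]{aim2}, and it covers weights that are not square-summable.
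\end{itemize}

\subsection*{Related works}
The order $N^{-2}$ is due to Nesterov \cite{nes} and is optimal among first-order methods \cite{ny}. The point here is to reach it with AIM steps. In \cite{aim1}, an $O(1/k^2)$ rate is obtained by reproducing regularized Newton steps, which requires a special Hessian or its characteristic polynomial. Salzo \cite{salzo} obtains $o(1/k)$ for variable metrics under summability conditions. Knyazev and Lashuk \cite{kl} use the cone of directions reachable by variable preconditioners to slow a method down, and Vernimmen and Glineur \cite{vg} study worst-case relative gradient errors. We use the same freedom to speed the method up.

Proximal steps with growing parameters converge arbitrarily fast \cite{guler}, and ball-proximal steps converge linearly \cite{brox}. Our step uses the norm penalty of Ekeland's principle \cite{ekeland}, which makes it an admissible forward step. Its inexact version borrows the error criterion and auxiliary sequence of Solodov and Svaiter \cite{ss}, the bisection of Monteiro and Svaiter \cite{ms}, the idea of error feedback \cite{seide}, and the method OGM-G of Kim and Fessler \cite{kf}. Lan, Ouyang and Zhang \cite{loz} obtain optimal parameter-free gradient bounds from regularized subproblems when the steps are unrestricted.

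Our step size rule for arbitrary inertia builds on the silver schedule of Altschuler and Parrilo \cite{ap} and the concatenation arguments of \cite{zj,gsw}. For gradient descent, the silver exponent $1.271\ldots$ is optimal among predetermined schedules \cite{jh}, and $1.119\ldots$ is attainable at every iteration \cite{zldc}. Recent adaptive rules exceed the silver exponent \cite{adapt} or work without $D$ \cite{unknown}. These results concern exact gradient steps and do not impose the AIM test.

\subsection*{Organization}
Section 2 recalls AIM and determines its best rate. Section 3 treats the computable proximal term and then arbitrary terms. Section 4 lists what remains open.

\subsection*{Notations}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. We write
\[
\g^k=\nabla f(\x^k),\qquad G_k=\|\g^k\|,\qquad F_k=f(\x^k)-f(\x^*).
\]
The minimizer of $\lambda f+\frac12\|\cdot-\x\|^2$ is $\prox_\lambda(\x)$. If some $\g^k$ vanishes, the method stays at $\x^k$ and all later bounds on $F$ and $G$ are trivial.

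\section{Adaptive Inertial Method with Proximal Inertia}

We use the following equivalent form of the method of \cite{aim1}.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
Choose $\m^k$ and $\mu_k\in[0,1)$, and let $\Pi_k$ be the orthogonal projector onto the span of $\m^k$. Set
\begin{equation}\label{step}
\bd^k=\g^k-\mu_k\Pi_k\g^k,\qquad \x^{k+1}=\x^k-\beta_k\bd^k,
\end{equation}
where $\beta_k>0$ passes the test
\begin{equation}\label{test}
(\bd^k)^\top(\g^k-\g^{k+1})\le\eta\|\bd^k\|^2 .
\end{equation}
}}

\begin{remark}
As in the pseudocode of \cite{aim1}, $\m^k=\bm0$ means a plain gradient step. The \emph{relaxed test} of \cite{aim1,aim2} has $\eta(\bd^k)^\top\g^k$ on the right of \eqref{test}. Our methods pass \eqref{test}, and our lower bounds allow the relaxed test.
\end{remark}

Since $\Pi_k$ is an orthogonal projector,
\begin{equation}\label{basic}
\|\bd^k-\g^k\|\le\mu_kG_k,\qquad \|\bd^k\|\le G_k,\qquad
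(\bd^k)^\top\g^k\ge\max\{\|\bd^k\|^2,(1-\mu_k)G_k^2\}.
\end{equation}
Convexity and either test therefore give
\begin{equation}\label{descent}
F_k-F_{k+1}\ge\beta_k(\bd^k)^\top\g^{k+1}\ge(1-\eta)\beta_k(\bd^k)^\top\g^k .
\end{equation}

\begin{remark}
Acceleration requires unbounded step sizes. Suppose that $\beta_j\le\beta$ for all $j$. As in \cite{dt}, take the Huber function $f(\x)=\max_{\|\bv\|\le\tau}\{\bv^\top\x-\|\bv\|^2/(2D)\}$ with $\tau=R/(2k\beta+1/D)$. Each step has length at most $\beta\tau$, so for all inertial terms
$F_k\ge\tau(R-k\beta\tau)-\tau^2/(2D)=R^2/(4k\beta+2/D)$.
\end{remark}

\subsection{Theoretical Insight for the Inertial Term}

Define
\[
c(\mu)=\frac{2\sqrt{1-\mu}}{2-\mu},\qquad q(\mu)=\max\{1-\eta,\,c(\mu)\}.
\]
The function $c$ decreases on $[0,1)$ from $c(0)=1$. The vectors $\bd^k-\g^k$ and $\bd^k-(1-\mu_k)\g^k$ are orthogonal, so $(2-\mu_k)(\bd^k)^\top\g^k=\|\bd^k\|^2+(1-\mu_k)G_k^2$. This yields the Kantorovich bound
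\begin{equation}\label{cone}
(\bd^k)^\top\g^k\ge c(\mu_k)\,G_k\|\bd^k\|.
\end{equation}
In the opposite direction, a single inequality at the destination ensures that a move is an AIM step.

\begin{lemma}\label{lem:real}
Let $\mu\in(0,1)$, $\g=\nabla f(\x)\ne\bm0$, $\y\ne\x$ and $\bu=(\x-\y)/\|\x-\y\|$. Suppose that
\begin{equation}\label{slope}
\bu^\top\nabla f(\y)\ge q(\mu)\|\g\| .
\end{equation}
Let $s$ be the larger root of $s^2-(2-\mu)(\bu^\top\g)s+(1-\mu)\|\g\|^2=0$. Then the AIM step from $\x$ with weight $\mu$ and
\begin{equation}\label{inertia}
\m=\g-s\bu,\qquad \beta=\|\x-\y\|/s
\end{equation}
arrives at $\y$ and passes \eqref{test}.
\end{lemma}

\begin{proof}
Scale $f$ so that $\|\g\|=1$, and write $c=c(\mu)$ and $\tau=\bu^\top\g$. Monotonicity of $\nabla f$ gives $\tau\ge\bu^\top\nabla f(\y)\ge c$. Hence
\[
s=s(\tau)=(1-\mu/2)\big(\tau+\sqrt{\tau^2-c^2}\big)
\]
is real and positive. The equation for $s$ gives $\|\m\|^2=\mu(1-s\tau)=\mu\,\m^\top\g$. Thus $\mu\Pi\g=\m$, also when $\m=\bm0$. The direction \eqref{step} is $s\bu$, and the step arrives at $\y$.

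The test reads $\tau-\eta s(\tau)\le\bu^\top\nabla f(\y)$. Its left side is convex in $\tau\in[c,1]$. It is less than $c$ at $\tau=c$ and equals $1-\eta$ at $\tau=1$. It is therefore at most $q(\mu)$, and \eqref{slope} applies.
\end{proof}

Condition \eqref{slope} allows the smallest new gradient when $\nabla f(\y)=q(\mu)\|\g\|\bu$. This is the optimality condition of
\begin{equation}\label{ekeland}
\x^{k+1}\in\argmin_{\x}\big\{f(\x)+q(\mu_k)G_k\|\x-\x^k\|\big\}.
\end{equation}
We call the corresponding term \eqref{inertia} \emph{proximal inertia}. It is the difference between $\g^k$ and a multiple of $\g^{k+1}$.

\subsection{Convergence Results}

Fix numbers $\bar\mu_j\in(0,1)$, and put $c_j=c(\bar\mu_j)$, $q_j=q(\bar\mu_j)$ and $Q_k=\prod_{j<k}q_j$.

\begin{lemma}\label{lem:upper}
The sequence \eqref{ekeland} with $\mu_j=\bar\mu_j$ is generated by AIM. It satisfies $G_k=Q_kG_0$ and $F_k\le Q_kG_0R$.
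\end{lemma}

\begin{proof}
The objective in \eqref{ekeland} is coercive, and $\x^k$ does not minimize it because $q_k<1$. Hence $\g^{k+1}=q_kG_k\bu$, where $\bu$ is the direction of $\x^k-\x^{k+1}$. Lemma~\ref{lem:real} applies, and $G_{k+1}=q_kG_k$. Convexity gives $\bu^\top(\x^{k+1}-\x^*)\ge0$, so $\|\x^{k+1}-\x^*\|\le\|\x^k-\x^*\|$. Consequently $F_k\le G_kR$.
\end{proof}

\begin{lemma}\label{lem:lower}
For $k\ge1$ and $\varepsilon\in(0,1)$, there is a smooth, coercive, convex $f$ on $\mathbb R^{k+1}$ with $\nabla f(\bm0)\ne\bm0$ and the following property. Every AIM sequence from $\x^0=\bm0$ with $\mu_j\le\bar\mu_j$ and the relaxed test satisfies, for every minimizer $\x^*$,
\[
G_k\ge(1-\varepsilon)Q_kG_0,\qquad F_k\ge(1-\varepsilon)Q_kG_0R .
\]
\end{lemma}

\begin{proof}
Write step $j$ as a move from $\x$ to $\x+t\bu$ with $\|\bu\|=1$. By \eqref{cone} and the test,
\begin{equation}\label{necessary}
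-\nabla f(\x)^\top\bu\ge c_j\|\nabla f(\x)\|,\qquad
-\nabla f(\x+t\bu)^\top\bu\ge-(1-\eta)\nabla f(\x)^\top\bu .
\end{equation}
By convexity, these inequalities remain true when $t$ is decreased. We add to a linear function one barrier for each step.

\emph{Construction.} Choose $p_j\in(0,q_j)$ with $\prod_{j<k}p_j>(1-\varepsilon)Q_k$. Let $\e_0,\dots,\e_k$ be the coordinate vectors and $\w_k=\e_k$. For $j=k-1,\dots,0$, define
\[
\begin{array}{lll}
\w_j=\w_{j+1}+(p_j^{-2}-1)^{1/2}\|\w_{j+1}\|\e_j,&\bv_j=\bm0,&\text{if }c_j\ge1-\eta,\\[3pt]
\w_j=\w_{j+1}/p_j,&\bv_j=\w_j-\w_{j+1},&\text{if }c_j<1-\eta .
\end{array}
\]
In both cases $\|\w_{j+1}\|=p_j\|\w_j\|$. Let $\mathrm P_j$ project onto the span of $\e_j,\dots,\e_k$. Then $\mathrm P_{j+1}\w_j=\w_{j+1}+\bv_j$. By induction on $j$, the vector $\mathrm P_j\bv_i$ is a nonnegative multiple of $\w_j$ for $i<j$, and
\begin{equation}\label{tail}
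\mathrm P_j\Big(\w_0-\sum_{i<j}\bv_i\Big)=\w_j .
\end{equation}
Put $\chi(t)=\int_0^t\min\{s_+,1\}\,ds$. For radii $0=r_0<r_1<\dots<r_k$ to be chosen, let
\[
f_j(\x)=-\w_0^\top\x+\sum_{i<j}\Big[\tfrac12(|x_i|-r_i)_+^2+\chi\big(\bv_i^\top\x-r_i\|\bv_i\|\big)\Big].
\]
The $i$th bracket is smooth and convex, and it vanishes with its gradient when $\|\x\|\le r_i$. Since $0\le\chi'\le1$, \eqref{tail} gives, for every $\x$,
\begin{equation}\label{floor}
-\mathrm P_j\nabla f_j(\x)=\theta\w_j\quad\text{for some }\theta\ge1 .
\end{equation}

\emph{Choice of the radii.} Let $j<k$, and suppose that $r_0,\dots,r_j$ are fixed. We claim that moves that start in $\|\x\|\le r_j$ and satisfy \eqref{necessary} for $f_{j+1}$ have bounded length. Otherwise, compactness gives one pair $(\x,\bu)$ for which \eqref{necessary} holds for all $t\ge0$. Here $\g=\nabla f_{j+1}(\x)=\nabla f_j(\x)$ is nonzero by \eqref{floor}, so $f_{j+1}$ decreases along the whole ray. Its quadratic terms force $u_0=\dots=u_j=0$. By \eqref{floor},
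\[
0<-\g^\top\bu=\theta\w_j^\top\bu,\qquad \|\g\|\ge\theta\|\w_j\| .
\]
If $c_j\ge1-\eta$, then $\w_j^\top\bu=\w_{j+1}^\top\bu\le p_j\|\w_j\|$. Since $p_j<c_j$, the first inequality in \eqref{necessary} fails. If $c_j<1-\eta$, then $\bv_i^\top\bu\ge0$ for all $i\le j$, and \eqref{tail} gives
\[
\lim_{t\to\infty}-\nabla f_{j+1}(\x+t\bu)^\top\bu=\w_{j+1}^\top\bu=p_j\w_j^\top\bu<(1-\eta)\theta\w_j^\top\bu .
\]
Now the second inequality fails. This proves the claim. Choose $r_{j+1}-r_j$ larger than the length of every such move.

\emph{Conclusion.} Let $f(\x)=f_k(\x)+\frac12(|x_k|-r)_+^2$ with $r\ge r_k$. This function is coercive, and it agrees with $f_j$ to first order on $\|\x\|\le r_j$. Suppose that $\|\x^j\|\le r_j$ and that step $j$ is longer than $r_{j+1}-r_j$. Shortened to this length, it would satisfy \eqref{necessary} for $f_{j+1}$, which is impossible. Hence $\|\x^j\|\le r_j$ for all $j\le k$. By \eqref{floor},
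\[
G_k\ge\|\w_k\|=1=G_0\prod_{j<k}p_j .
\]
Now let $r\to\infty$. We have $f(\x^k)\ge-\|\w_0\|r_k$, while \eqref{tail} and $\chi(t)\le t_+$ give $f(r\e_k)\le-r$. The equation $\nabla f(\x^*)=\bm0$ bounds the derivative of each quadratic term by $\|\w_0\|+\sum_i\|\bv_i\|$, so $\|\x^*\|\le r+O(1)$. Thus $F_k/R\ge1-o(1)$, uniformly over the sequences and minimizers. A large $r$ completes the proof.
\end{proof}

Multiplying $f$ by a constant changes neither the possible AIM sequences nor the ratios below. The two lemmas therefore give our first main result.

\begin{theorem}\label{thm:exact}
For all $k\ge1$, $\eta\in(0,1)$ and $\bar\mu_j\in(0,1)$,
\[
\sup\inf\frac{f(\x^k)-f(\x^*)}{\|\nabla f(\x^0)\|\,\|\x^0-\x^*\|}
=\sup\inf\frac{\|\nabla f(\x^k)\|}{\|\nabla f(\x^0)\|}
=\prod_{j<k}\max\Big\{1-\eta,\ \frac{2\sqrt{1-\bar\mu_j}}{2-\bar\mu_j}\Big\}.
\]
The supremum is over all dimensions, problems \eqref{prob}, minimizers $\x^*$ and nonoptimal points $\x^0$. The infimum is over all AIM sequences with $\mu_j\le\bar\mu_j$. The value is unchanged if $f$ must be $D$-smooth or if the test is relaxed. Proximal inertia guarantees it for all $k$ simultaneously.
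\end{theorem}

With the parameters $\mu=0.75$ and $\eta=0.9$ used in \cite{aim1}, proximal inertia gives $F_k\le0.8^kDR^2$ on every $D$-smooth convex function. Since $\mu^2/8\le1-c(\mu)\le\mu^2$, the product tends to zero exactly when $\sum_j\bar\mu_j^2=\infty$.

\section{Computable Inertial Terms}

Theorem~\ref{thm:exact} counts iterations and ignores the cost of \eqref{ekeland}. From now on $f$ is $D$-smooth, and we count every gradient evaluation.

\subsection{Inexact Proximal Inertia}

Fix $\mu\in(0,1)$, and set
\[
q=q(\mu),\qquad 0<\sigma\le(1-q)/32,\qquad p=q+16\sigma .
\]
Then $16\sigma\le\min\{p,1-p\}$. We solve proximal subproblems to the fixed relative accuracy $\sigma$. To keep the errors from accumulating, each subproblem is shifted slightly towards an auxiliary point $\z^k$. Start with $\z^0=\x^0$ and any $\lambda_{-1}>0$.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
\textbf{Trial at $\lambda$.} Put $a=\sigma\lambda G_k$. Let $\bm c$ be the point nearest to $\z^k$ with $\|\bm c-\x^k\|\le2a$. Use Lemma~\ref{lem:inner} to find $\y$ with
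\begin{equation}\label{inexact}
\|\y+\lambda\nabla f(\y)-\bm c\|\le a .
\end{equation}
Let $\gamma=\|\nabla f(\y)\|/G_k$. The trial is \emph{short} if $\gamma>p$, \emph{long} if $\gamma<p-7\sigma$, and \emph{accepted} otherwise.

\smallskip
\textbf{Search.} Begin at $\lambda_{k-1}$. Double $\lambda$ after a short trial and halve it after a long one. Once both types have occurred, bisect between the latest short and long values. Stop at the first accepted trial, and call its parameter $\lambda_k$.

\smallskip
\textbf{Update.} Take the AIM step \eqref{inertia} to $\x^{k+1}=\y$, and set $\z^{k+1}=\z^k-\lambda_k\g^{k+1}$.
}}

\medskip
We use one result of Kim and Fessler \cite[Theorem 6.1]{kf}. Their method OGM-G has parameters $L$ and $T$, and it makes $T$ steps with one gradient evaluation each. If $h$ is convex and $L$-smooth and has a minimizer, then
\begin{equation}\label{ogmg}
\|\nabla h(\y^T)\|^2\le\frac{4L\,(h(\y^0)-\min h)}{(T+1)^2}.
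\end{equation}
In this subsection, $C$ denotes absolute constants.

\begin{lemma}\label{lem:inner}
A point satisfying \eqref{inexact} can be found without knowing $D$, using at most $C\log(1/\sigma)\sqrt{1+D\lambda}$ gradient evaluations.
\end{lemma}

\begin{proof}
The function $h=\lambda f+\frac12\|\cdot-\bm c\|^2$ is $(1+D\lambda)$-smooth and satisfies $h-\min h\le\frac12\|\nabla h\|^2$. From a given point, run OGM-G with $L=T^2/8$ for $T=4,8,16,\dots$, until a run halves $\|\nabla h\|$. By \eqref{ogmg}, this happens at the latest when $T^2\ge8(1+D\lambda)$. One halving therefore costs at most $12\sqrt{1+D\lambda}$ evaluations. Starting at $\x^k$, where $\|\nabla h\|\le(2+1/\sigma)a$, we need at most $\lceil\log_2(2+1/\sigma)\rceil$ halvings.
\end{proof}

\begin{lemma}\label{lem:search}
Every search terminates. Let $N_{k+1}$ be the total number of evaluations up to the acceptance of $\x^{k+1}$, and let $I=\sqrt{D\lambda_{-1}}+|\log(D\lambda_{-1})|$. Then
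\[
N_{k+1}\le C\log^2(1/\sigma)\Big(I+k+1+\sum_{j=0}^k\sqrt{D\lambda_j}\Big).
\]
\end{lemma}

\begin{proof}
Consider the search at $\x^j$. Let $\bar\gamma(\lambda)=\|\nabla f(\prox_\lambda\x^j)\|/G_j$, so that $\lambda\bar\gamma(\lambda)G_j=\|\x^j-\prox_\lambda\x^j\|$. This distance is nondecreasing in $\lambda$, as one sees by adding the optimality inequalities for two parameters. It is at most $\|\x^j-\x^*\|$, because $\x\mapsto\x-\prox_\lambda\x$ is nonexpansive. Smoothness gives $\bar\gamma(\lambda)\ge1/(1+D\lambda)$.

A trial point $\y$ is the proximal point of $\y+\lambda\nabla f(\y)$, which lies within $3a$ of $\x^j$. Nonexpansiveness gives $|\gamma-\bar\gamma(\lambda)|\le3\sigma$. Hence every trial with $D\lambda\le\sigma$ is short, and every trial with sufficiently large $\lambda$ is long. So the doubling or halving ends. If $\lambda_-$ is short and $\lambda_+>\lambda_-$ is long, then
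\[
\frac{\lambda_+}{\lambda_-}\ge\frac{\bar\gamma(\lambda_-)}{\bar\gamma(\lambda_+)}>\frac{p-3\sigma}{p-4\sigma}>1+\sigma .
\]
Bisection starts from the ratio $2$, so it takes at most $1+\log_2(1/\sigma)$ trials, each with $\lambda\le2\lambda_j$.

The earlier trials form a geometric progression with at most $2+|\log_2(\lambda_j/\lambda_{j-1})|$ terms, bounded by $\max\{\lambda_{j-1},2\lambda_j\}$. For $j\ge0$ we have $D\lambda_j>\sigma$, and thus $|\log(D\lambda_j)|\le\log(1/\sigma)+\sqrt{D\lambda_j}$. Summing the costs from Lemma~\ref{lem:inner} proves the bound.
\end{proof}

\begin{lemma}\label{lem:stable}
Every update is an AIM step with weight $\mu$ that passes \eqref{test}, and
\begin{equation}\label{gain}
F_k-F_{k+1}\ge p^2\lambda_kG_k^2/15,\qquad \|\x^k-\x^*\|\le1.04R .
\end{equation}
The iterates converge to a minimizer.
\end{lemma}

\begin{proof}
By \eqref{inexact}, $\x^k-\x^{k+1}=\lambda_k(\g^{k+1}+\e)$ with $\|\e\|\le3\sigma G_k$. The length of this vector is at least $(p-10\sigma)\lambda_kG_k$, and its direction $\bu$ satisfies
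\[
\bu^\top\g^{k+1}\ge\|\g^{k+1}+\e\|-\|\e\|\ge(p-13\sigma)G_k\ge qG_k .
\]
So Lemma~\ref{lem:real} applies. Convexity gives $F_k-F_{k+1}\ge(p-10\sigma)(p-13\sigma)\lambda_kG_k^2$, and $\sigma\le p/16$ gives the first bound.

Put $\kappa=p/\sigma\ge16$, $a_k=\sigma\lambda_kG_k$, $\delta_k=\|\x^k-\z^k\|$ and $V_k=\|\z^k-\x^*\|^2+\kappa\delta_k^2$. Since $\x^{k+1}-\z^{k+1}=(\x^{k+1}+\lambda_k\g^{k+1}-\bm c)+(\bm c-\z^k)$,
\begin{equation}\label{feedback}
\delta_{k+1}\le a_k+(\delta_k-2a_k)_+=\max\{\delta_k-a_k,\,a_k\}.
\end{equation}
Acceptance gives $\frac9{16}\kappa a_k\le\lambda_kG_{k+1}\le\kappa a_k$. Convexity gives $(\g^{k+1})^\top(\z^{k+1}-\x^*)\ge-G_{k+1}\delta_{k+1}$. Expanding $\z^k=\z^{k+1}+\lambda_k\g^{k+1}$, we obtain
\[
V_{k+1}-V_k\le\kappa\big(2a_k\delta_{k+1}+\delta_{k+1}^2-\delta_k^2\big)-\tfrac{81}{256}\kappa^2a_k^2 .
\]
The bracket is at most $3a_k^2$ in both cases of \eqref{feedback}. Hence $V_{k+1}\le V_k-2\kappa a_k^2$. By the Cauchy--Schwarz inequality, $\|\x^k-\x^*\|^2\le(1+1/\kappa)V_k\le\frac{17}{16}R^2$.

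It also follows that $a_k\to0$. Every cluster point is a minimizer, because $G_{k+1}\le pG_k$. If $\delta_{k+1}\le\delta_k-a_k$ for all large $k$, then $\sum a_k<\infty$. The iterates then converge, since $\|\x^{k+1}-\x^k\|\le(\kappa+3)a_k$. Otherwise $\delta_{k+1}\le a_k$ infinitely often, and \eqref{feedback} gives $\delta_k\to0$. Taking a cluster point as $\x^*$, we conclude that $V_k$ decreases to zero.
\end{proof}

\begin{theorem}\label{thm:opt}
Let $\mu,\eta\in(0,1)$, and let $f$ be $D$-smooth. With inexact proximal inertia, AIM converges to a minimizer and satisfies $G_k\le p^kG_0$, $F_k\le1.04\,p^kG_0R$ and
\begin{equation}\label{count}
N_{k+1}\le C\log^2(1/\sigma)\Big(I+k+1+\frac1p\sqrt{\frac{DR}{(1-p)G_k}}\Big).
\end{equation}
If $\x^k$ is the latest iterate after any number $N\ge1$ of gradient evaluations, then
\begin{equation}\label{optimal}
f(\x^k)-f(\x^*)\le\frac{C'DR^2}{N^2},\qquad \|\nabla f(\x^k)\|\le\frac{C'DR}{N^2},
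\end{equation}
where $C'$ depends only on $\sigma$ and $D\lambda_{-1}$.
\end{theorem}

\begin{proof}
The first claims follow from the acceptance rule and Lemma~\ref{lem:stable}. For $j\le k$ and $t\in[F_{j+1},F_j]$, we have $G_j\ge\max\{G_k,t/(2R)\}$. Therefore
\[
\sum_{j\le k}\frac{F_j-F_{j+1}}{G_j^{3/2}}\le\int_0^\infty\max\Big\{G_k,\frac t{2R}\Big\}^{-3/2}dt=\frac{6R}{\sqrt{G_k}} .
\]
Geometric decay gives $\sum_{j\le k}G_j^{-1/2}\le2G_k^{-1/2}/(1-p)$. By \eqref{gain} and the Cauchy--Schwarz inequality,
\[
\sum_{j\le k}\sqrt{\lambda_j}\le\frac4p\sum_{j\le k}\frac{\sqrt{F_j-F_{j+1}}}{G_j}\le\frac{14}p\sqrt{\frac R{(1-p)G_k}} .
\]
Lemma~\ref{lem:search} now gives \eqref{count}. Since $p^{-k}\le G_0/G_k\le DR/G_k$, we have $k\le\sqrt{DR/G_k}/(1-p)$ and $DR/G_k\ge1$. Thus $N\le N_{k+1}\le C''\sqrt{DR/G_k}$, where $C''$ depends only on $\sigma$ and $I$. Solve for $G_k$ and use $F_k\le1.04RG_k$.
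\end{proof}

No deterministic first-order method improves the order of the objective bound in \eqref{optimal} in unrestricted dimension \cite{ny}. The factor $p$ can be taken arbitrarily close to the optimal factor $q$.

\begin{remark}
For small $\mu$ and $\sigma=(1-q)/32$, the leading term in the cost of reaching $F_k\le\varepsilon$ is $O(\mu^{-1}\log^2(1/\mu)\sqrt{DR^2/\varepsilon})$. The method also adapts to strong convexity. If $\|\nabla f\|^2\ge2\nu(f-f(\x^*))$, then \eqref{gain} gives $\lambda_k\le8/(p^2\nu)$. Reducing the gradient norm by a factor $\varepsilon$ then costs $O(\sqrt{D/\nu}\log(1/\varepsilon))$ evaluations, without knowledge of $\nu$.
\end{remark}

\subsection{Arbitrary Inertia}

We now let the inertial terms be arbitrary and control only the step sizes. Assume that
\begin{equation}\label{weights}
\mu_k\le\min\{\bar\mu,\ \hat\mu(k+1)^{-\alpha}\},\qquad \bar\mu<1,\quad 0<\alpha\le1 .
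\end{equation}
We replace $\eta$ by $\min\{\eta,1/3\}$, which only tightens the test. In this subsection, the positive constants $c$ and $C$ depend only on $\eta,\bar\mu,\hat\mu,\alpha$. Put $\rho=1+\sqrt2$ and $t_j=\rho^{j-1}\eta/D$, so that $t_j=2t_{j-1}+t_{j-2}$.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
A \emph{block} of level $1$ is one step of size $t_1$. A block $X$ of level $j\ge2$ consists of:
\begin{itemize}
\item[(i)] a block $X_1$ of level $j-1$;
\item[(ii)] a step of size $t_{j-2}$ if it passes \eqref{test}, and otherwise a block $X_2$ of level $j-2$;
\item[(iii)] a block $X_3$ of level $j-1$.
\end{itemize}
If no block is in progress at iteration $k$, start an \emph{outer block} of level
$J(k)=1+\lfloor\alpha\log(k+1)/\log6.5\rfloor$.
}}

\medskip
Steps of size at most $\eta/D$ always pass the test, so rejections occur only for $j\ge4$. There is at most one rejection at each iterate. The step sizes in a block of level $j$ sum to $t_j$. Such a block has at most $\rho^j$ steps, and exactly $2^j-1$ if nothing is rejected. We will show that rejections are rare, because each one forces a decrease of the gradient norm.

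Consider a run of consecutive steps from $\x$ to $\x'$ with weights at most $\mu\le\bar\mu$. Write $\g'=\nabla f(\x')$ and
\[
t=\sum\beta_i,\qquad \bar\g=\frac1t\sum\beta_i\g^i,\qquad \Lambda=\frac1t\sum\beta_iG_i,\qquad S=\sum\beta_iG_i^2 .
\]
We call $t$ its duration and $\bar\g$ its mean. Then $\|\bar\g\|\le\Lambda$, and $\x-\x'=t\bar\g+\e$ with $\|\e\|\le\mu t\Lambda$. Let $\omega=(1-\eta)(1-\bar\mu)$. By \eqref{basic}, \eqref{descent} and convexity, $\omega S\le f(\x)-f(\x')\le\|\nabla f(\x)\|t\Lambda$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{path}
\Lambda^2\le S/t\le\|\nabla f(\x)\|^2/\omega^2 .
\end{equation}
Let $\B(\y,\bp)=f(\y)+f^*(\bp)-\bp^\top\y\ge0$, where $f^*$ is the convex conjugate. It is convex in $\bp$, vanishes at $\bp=\nabla f(\y)$, and satisfies
\begin{equation}\label{four}
\B(\y,\bp)+\B(\z,\bq)=\B(\y,\bq)+\B(\z,\bp)+(\bp-\bq)^\top(\z-\y).
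\end{equation}
We say that the run \emph{has defect} $\epsilon\ge0$ if
\begin{equation}\label{defect}
2\B(\x',\bar\g)\le t\big(\|\bar\g\|^2-\|\g'\|^2+\epsilon\big).
\end{equation}
For $\mu=0$, the next lemma is a form of the concatenation rule of \cite{zj,gsw}.

\begin{lemma}\label{lem:join}
Let a run consist of a run of duration $a$ and defect $\epsilon_1$, a step of size $h\ge0$, and a run of duration $b$ and defect $\epsilon_2$. If $t=a+h+b$ satisfies $ht\le ab$, $2h\le a$ and $t\le3b$, then the whole run has defect $\epsilon_1+\epsilon_2+40\mu\Lambda^2$.
\end{lemma}

\begin{proof}
Let $\bp$ and $\bq$ be the means of the two parts, $\y$ the end of the first, and $\g=\nabla f(\y)$. Put $\w=h\g+b\bq$, so that $\y-\x'=\w+\e$ with $\|\e\|\le\mu t\Lambda$. Set
\[
\nu=\|\g-\bq\|^2,\qquad \tau=\|\g\|^2-\|\bq\|^2,\qquad \xi=\|\bq\|^2-\|\g'\|^2+\epsilon_2\ge0 .
\]
By \eqref{four},
\[
\B(\x',\bp)=\B(\y,\bp)+\B(\x',\g)+(\bp-\g)^\top(\w+\e),\qquad
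\B(\x',\g)\le\B(\x',\bq)+(\g-\bq)^\top(\w+\e).
\]
The second relation gives
\begin{equation}\label{junction}
2\B(\x',\g)+(b-h)\nu\le b\xi+(b+h)\tau+2(\g-\bq)^\top\e .
\end{equation}
Both relations and the convexity of $\B(\x',\cdot)$ give
\[
t\B(\x',\bar\g)\le a\B(\y,\bp)+t\B(\x',\bq)+t(\bar\g-\bq)^\top(\w+\e).
\]
Insert the two defect inequalities. Using $a\bp=t\bar\g-\w$ and $\|t\bq-\w\|^2-a^2\|\g\|^2=(a+h)(h\nu-a\tau)$, we find
\[
2t\B(\x',\bar\g)\le t^2\big(\|\bar\g\|^2-\|\g'\|^2+\epsilon_1+\epsilon_2\big)+(a+h)(h\nu-a\tau-t\xi)+2t(\bar\g-\bq)^\top\e .
\]
Since $\|\bq\|\le3\Lambda$, the last term is at most $8\mu t^2\Lambda^2$. If $\|\g\|\ge3\|\bq\|$, then $\nu\le2\tau$ and the middle term is nonpositive. Otherwise $\|\g-\bq\|\le12\Lambda$. Multiply \eqref{junction} by $a/(b+h)\le2$, and note that $ht\le ab$ is equivalent to $h\le a(b-h)/(b+h)$. This gives $h\nu-a\tau-t\xi\le48\mu t\Lambda^2$. Since $a+h\le2t/3$, the middle term is at most $32\mu t^2\Lambda^2$.
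\end{proof}

For a block $X$, let $\Sigma(X)$ be the sum of $\Lambda^2$ over $X$ and all blocks nested in it, and let $E(X)=164\mu\Sigma(X)$. We use one weight bound $\mu$ throughout an outer block.

\begin{lemma}\label{lem:block}
A block $X$ from $\x$ to $\x'$ has defect $160\mu\Sigma(X)$. For every point $\bv$,
\begin{equation}\label{smoothing}
\|\g'\|^2\le\|\nabla f(\bv)\|^2+\|\x-\bv\|^2/t^2+E(X).
\end{equation}
\end{lemma}

\begin{proof}
At level $1$, let $\g=\nabla f(\x)$ and $\x'=\x-t\bd$. The inequality $\B(\x,\g')\ge\|\g-\g'\|^2/(2D)$, together with \eqref{four} and $t\le1/D$, gives
\[
2\B(\x',\g)\le2t(\g-\g')^\top\bd-t\|\g-\g'\|^2=t\big(\|\g\|^2-\|\g'\|^2\big)+2t(\g-\g')^\top(\bd-\g).
\]
Since $\|\g-\g'\|\le\|\g\|$, the step has defect $2\mu\Lambda^2$. At higher levels, apply Lemma~\ref{lem:join} once if the middle step is accepted, using $t_{j-2}t_j=t_{j-1}^2$. If it is rejected, apply the lemma with $h=0$, first to $X_2,X_3$ and then to $X_1$ and the result. The value $\Lambda_0$ of $\Lambda$ on $X_2X_3$ satisfies $\Lambda_0^2\le3\Lambda^2$. The added defect is therefore at most $160\mu\Lambda^2$, and the first claim follows by induction.

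If $\|\nabla f(\bv)\|\ge\|\bar\g\|$, then \eqref{smoothing} follows directly from \eqref{defect}. Otherwise $\w=\nabla f(\bv)-\bar\g$ has norm at most $2\Lambda$. By \eqref{four}, $0\le\B(\x',\bar\g)+\w^\top(\bv-\x+t\bar\g+\e)$. With \eqref{defect}, this becomes
\[
\|\g'\|^2\le\|\nabla f(\bv)\|^2-\|\w\|^2+\tfrac2t\w^\top(\bv-\x)+\tfrac2t\w^\top\e+160\mu\Sigma(X).
\]
Complete the square and use $\frac2t\w^\top\e\le4\mu\Lambda^2$.
\end{proof}

For a block of level $j\ge2$, let $\y$ be the end of $X_1$, let $\g=\nabla f(\y)$, and define
\[
Y=\|\g\|^2-\|\g'\|^2+E(X)-E(X_1).
\]

\begin{lemma}\label{lem:reject}
If the middle step is rejected, then $Y\ge c\rho^{-j}\|\g\|^2$.
\end{lemma}

\begin{proof}
Let $b$, $\bq$ and $\Lambda_0$ refer to the run $X_2X_3$, and put $\nu=\|\g-\bq\|^2$ and $\varphi=\B(\cdot,\g)$. This run has defect $160\mu(\Sigma(X_2)+\Sigma(X_3))+40\mu\Lambda_0^2$, and $\|\e\|\le\mu b\Lambda_0$. Use \eqref{junction} with $h=0$, the bound $2\mu\Lambda_0\sqrt\nu\le\nu/2+2\mu\Lambda_0^2$, and $\Lambda_0^2\le3\Lambda^2$. We obtain
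\[
\tfrac2b\varphi(\x')+\tfrac12\nu+\mu\Lambda_0^2\le Y .
\]
The rejected direction $\bd$ satisfies $\|\bd-\g\|\le\mu\|\g\|\le\mu\Lambda_0+\sqrt\nu$. Hence
\[
\|\y-b\bd-\x'\|^2\le4b^2(\sqrt\nu+\mu\Lambda_0)^2\le16b^2Y .
\]
The function $\varphi$ is nonnegative and $D$-smooth, so $\|\nabla\varphi\|^2\le2D\varphi$ and
\[
\varphi(\y-b\bd)\le2\varphi(\x')+D\|\y-b\bd-\x'\|^2\le b(1+16Db)Y .
\]
Rejection means that the convex function $s\mapsto\varphi(\y-s\bd)$ has slope greater than $\eta\|\bd\|^2$ at $s=t_{j-2}\le b/2$. Thus $\varphi(\y-b\bd)\ge\frac b2\eta(1-\bar\mu)^2\|\g\|^2$. Since $Db\le\rho^j$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:steps}
There is a constant $C_0$ such that an outer block of level $J$ from $\x$ to $\x'$, with $\g'\neq\bm0$, has at most $C2^J(1+2.66^J\zeta)$ steps, where
\[
\zeta=\log\frac{\|\nabla f(\x)\|^2}{\|\g'\|^2}+C_0\mu\rho^J\ \ge0 .
\]
\end{lemma}

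\begin{proof}
\emph{A budget for each block.} For any block $X$ and any point $\bv$, called its anchor, put $\delta=\|\x-\bv\|^2/t^2$ and
\[
Z=\|\nabla f(\bv)\|^2+\rho^2\delta-\|\g'\|^2+E(X).
\]
By \eqref{smoothing}, $Z\ge(\rho^2-1)\delta\ge0$. Write $Z_i$ for this quantity on $X_i$, and give $X_1$ the anchor of $X$. Then $Z_1\ge\rho^2(\rho^2-1)\delta$ and $Z_1+Y=Z+\rho^2(\rho^2-1)\delta$. Consequently
\begin{equation}\label{budget}
Y\le Z,\qquad Z_1+Y\le(1+\rho^2)Z,\qquad Z_1+Y=Z\ \text{ if }\bv=\x .
\end{equation}
If the middle step is rejected, anchor $X_2$ and $X_3$ at their starting points. Then $Z_2+Z_3\le Y$. If it is accepted, put $h=t_{j-2}$ and anchor $X_3$ at $\bv'=\prox_h(\y)=\y-h\w$, where $\w=\nabla f(\bv')$. Monotonicity gives $\|\w\|^2+\|\g-\w\|^2\le\|\g\|^2$. Therefore
\[
Z_3=\|\w\|^2+\|\bd-\w\|^2-\|\g'\|^2+E(X_3)\le(1+3\mu)\|\g\|^2-\|\g'\|^2+E(X_3)\le Y,
\]
because $\|\g\|\le\rho^2\Lambda$ and $3\rho^4<164$. In both cases $Y\ge0$. Let $W=1+\sqrt\rho$. The function $s\mapsto(1+\rho^2-s)^{1/4}+s^{1/4}$ increases on $[0,1]$, so \eqref{budget} gives
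\begin{equation}\label{concave}
Z_1^{1/4}+Y^{1/4}\le WZ^{1/4}.
\end{equation}

\emph{Counting the steps.} Suppose that every rejection occurs at a point with gradient norm at least $\gamma>0$. The \emph{excess} of a block of level $j$ is its number of steps minus $2^j-1$. We claim that the excess is at most $\theta_jW^j(Z/\gamma^2)^{1/4}$ for a bounded nondecreasing sequence $\theta_j$. We also claim an additional factor $W/(W+1)$ when the anchor is the starting point.

This holds at level $1$ with $\theta_1=0$. At level $j$, induction shows that the sub-blocks after $X_1$ have total excess at most $\theta_{j-1}W^{j-1}(Y/\gamma^2)^{1/4}$. For a rejected step, this uses $\frac W{W+1}(W^{j-2}+W^{j-1})=W^{j-1}$. Adding the excess of $X_1$ and using \eqref{concave} gives $\theta_{j-1}W^j(Z/\gamma^2)^{1/4}$. If $\bv=\x$, the additional factor follows from $Z_1,Y\le Z$ and $\frac W{W+1}+1\le\frac{W^2}{W+1}$, which holds because $W>\rho$.

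A rejection at level $j$ itself adds $2^{j-2}-2$ to the excess. By Lemma~\ref{lem:reject}, this is at most $C(2\rho^{1/4})^j(Z/\gamma^2)^{1/4}$. We may therefore take $\theta_j=\theta_{j-1}+C(2\rho^{1/4}/W)^j$. This sequence is bounded, since $2\rho^{1/4}<W$.

\emph{The outer block.} Anchor it at $\x$, and put $G=\|\nabla f(\x)\|$ and $\gamma=\omega G/(2\rho)$. Each step lies in at most one block of each level. Hence \eqref{path} gives $\Sigma(X)\le S\sum_{i\ge1}1/t_i\le C\rho^JG^2$. For a suitable $C_0$, it follows that $0\le Z/G^2\le\zeta$. If every rejection has gradient norm at least $\gamma$, there are at most $2^J+CW^J\zeta^{1/4}$ steps. This suffices, because $(W/2)^4<2.66$.

Otherwise, some rejection occurs at a point $\y$ with $\|\nabla f(\y)\|<\gamma$. Take the smallest block that contains this rejection and ends at $\x'$, and let $X'$ be its last sub-block. The run from $\y$ to $\x'$ contains $X'$ and has at most $\rho$ times its duration. By \eqref{path}, $\Lambda(X')\le\rho\gamma/\omega=G/2$. Inequality \eqref{defect} for $X'$ gives $\|\g'\|^2\le G^2/4+E(X)$. Thus $\zeta\ge3/4$, and the trivial bound of $\rho^J$ steps suffices.
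\end{proof}

\begin{theorem}\label{thm:any}
Let $f$ be $D$-smooth, let the inertial terms be arbitrary, and let the weights satisfy \eqref{weights}. With the block rule, the first $K$ iterations of AIM use at most $2K+1$ gradient evaluations, and
\[
f(\x^K)-f(\x^*)\le\frac{CDR^2}{K^{1+\alpha/10}}\qquad\text{for all }K\ge1 .
\]
The iterates converge to a minimizer.
\end{theorem}

\begin{proof}
The evaluation count holds because there is at most one rejection at each iterate. Since $F_K\le F_0\le DR^2/2$, we may assume that $K$ exceeds a constant and that $F_K\ge DR^2/K^2$.

Let $r_k=\|\x^k-\x^*\|$. By \eqref{basic}, \eqref{descent} and $\eta\le1/3$, we have $\beta_k\|\bd^k\|^2\le\frac32F_k$. Expanding the square and using convexity gives
\begin{equation}\label{distance}
r_{k+1}^2\le r_k^2-\tfrac12\beta_kF_k+2\mu_k\beta_kG_kr_k\le r_k^2\Big(1+\frac{2\mu_k^2}\omega\cdot\frac{F_k-F_{k+1}}{F_k}\Big).
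\end{equation}
Put $\vartheta=\log(\rho/2)/\log6.5=0.1005\ldots$ and $\varepsilon=\alpha(\vartheta-0.1)/4$. We have $2\mu_k^2/\omega\le\varepsilon$ except for a bounded number of indices, and $(F_k-F_{k+1})/F_k\le\min\{1,\log(F_k/F_{k+1})\}$. Therefore, for $k\le K$,
\[
r_k^2\le CR^2(F_0/F_K)^\varepsilon\le CR^2K^{2\varepsilon},\qquad
cDRK^{-2-\varepsilon}\le F_K/r_k\le G_k\le\sqrt{2DF_0}\le DR .
\]

Let $J=J(K)$, so that $cK^\alpha\le6.5^J\le CK^\alpha$. Every outer block started by iteration $K$ has at most $\rho^J\le CK^{\alpha/2}$ steps. Hence the outer blocks lying entirely between iterations $K/2$ and $K$ contain at least $K/4$ steps. Let $n_K$ be their number. Their levels are $J-1$ or $J$, and their weights are bounded by some $\mu\le CK^{-\alpha}$.

Sum Lemma~\ref{lem:steps} over these blocks. The logarithms telescope, and $2.66\rho<6.5$, so
\[
K/4\le C2^Jn_K+C\,5.32^J\log K .
\]
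The last term is $o(K)$. It follows that $n_K\ge cK2^{-J}$ and
\[
\sum_{k<K}\beta_k\ge n_Kt_{J-1}\ge cK^{1+\alpha\vartheta}/D .
\]
By \eqref{descent} and $F_k\le G_kr_k$, we have $1/F_{k+1}-1/F_k\ge\omega\beta_k/r_k^2$. Summation gives $F_K\le CDR^2K^{2\varepsilon-1-\alpha\vartheta}$, which proves the rate.

Finally, $\beta_k\le C(k+1)^{\alpha/2}/D$, and thus
\[
\sum_{K\le k<2K}\beta_kG_k\le\Big(\frac{F_K}\omega\sum_{K\le k<2K}\beta_k\Big)^{1/2}\le CRK^{\alpha/4}.
\]
Hence $\sum_k\mu_k\beta_kG_k<\infty$. By \eqref{distance}, $r_{k+1}\le r_k+\mu_k\beta_kG_k$, so the distance to each minimizer converges. Every cluster point is a minimizer, and therefore the iterates converge.
\end{proof}

\begin{remark}
If $D$ is unknown, use $\log(k+3)$ in its place in an outer block that starts at iteration $k$, and halve any failing step of size $t_0$ or $t_1$ until it passes. Once $\log(k+3)\ge D$, no halving occurs and the lemmas apply unchanged. Inequality \eqref{distance} holds for all accepted steps. The proof loses a factor $\log K$, which is absorbed because $\alpha\vartheta-2\varepsilon>\alpha/10$. The rate persists, with a constant that also depends on $D$.
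\end{remark}

\section{Conclusions}

The rate $O(1/k)$ is not a limit of AIM. With a suitable inertial term and any fixed positive weight, the method converges linearly in its iterations, and Theorem~\ref{thm:exact} gives the best factor exactly. A computable version has the optimal order of gradient complexity. When the inertial terms are arbitrary and the weights decay polynomially, the step sizes alone give a polynomial improvement.

Several questions remain. First, Theorem~\ref{thm:exact} is exact relative to $\|\nabla f(\x^0)\|R$, and the best factor relative to $DR^2$ may be smaller. Second, we do not know the best dependence on $\mu$ in Theorem~\ref{thm:opt}. Third, we do not claim that the exponent in Theorem~\ref{thm:any} is optimal. Finally, our results are worst-case bounds, and we have not tested the methods numerically.

\begin{thebibliography}{99}\small
\bibitem{aim1} H. Long, B. He, Y. Ye and J. Zhang, \emph{Adaptive Inertial Method}, arXiv:2505.15114, version of May 2025.
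\bibitem{aim2} H. Long, B. He, Y. Ye and J. Zhang, \emph{AIM: An Adaptive Inertial Method with a Customizable Inertial Term}, revised version of arXiv:2505.15114.
\bibitem{nes} Y. Nesterov, \emph{A method of solving a convex programming problem with convergence rate $O(1/k^2)$}, Soviet Math. Dokl., 27 (1983).
\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{salzo} S. Salzo, \emph{The variable metric forward-backward splitting algorithm under mild differentiability assumptions}, SIAM J. Optim., 27 (2017).
\bibitem{kl} A. Knyazev and I. Lashuk, \emph{Steepest descent and conjugate gradient methods with variable preconditioning}, arXiv:math/0605767.
\bibitem{vg} P. Vernimmen and F. Glineur, \emph{Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions}, arXiv:2506.17145.
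\bibitem{guler} O. G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim., 29 (1991).
\bibitem{brox} K. Gruntkowska, H. Li, A. Rane and P. Richt\'arik, \emph{The ball-proximal (``broximal'') point method}, preprint, 2025.
\bibitem{ekeland} I. Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl., 47 (1974).
\bibitem{ss} M. Solodov and B. Svaiter, \emph{A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator}, Set-Valued Anal., 7 (1999).
\bibitem{ms} R. Monteiro and B. Svaiter, \emph{An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods}, SIAM J. Optim., 23 (2013).
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li and D. Yu, \emph{1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs}, Interspeech, 2014.
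\bibitem{kf} D. Kim and J. Fessler, \emph{Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions}, J. Optim. Theory Appl., 188 (2021); arXiv:1803.06600.
\bibitem{loz} G. Lan, Y. Ouyang and Z. Zhang, \emph{Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization}, preprint, 2023.
\bibitem{ap} J. Altschuler and P. Parrilo, \emph{Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization}, Math. Program., 2025.
\bibitem{zj} Z. Zhang and R. Jiang, \emph{Accelerated gradient descent by concatenation of stepsize schedules}, preprint, 2024.
\bibitem{gsw} B. Grimmer, K. Shu and A. Wang, \emph{Composing optimized stepsize schedules for gradient descent}, preprint, 2024.
\bibitem{jh} Y. Jeong and Y. Hong, \emph{Silver rate is sharp for gradient descent}, arXiv:2611.30100.
\bibitem{zldc} Z. Zhang, J. Lee, S. Du and Y. Chen, \emph{Anytime acceleration of gradient descent}, arXiv:2411.17668.
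\bibitem{adapt} \emph{Adaptive gradient descent breaks the silver rate}, arXiv:2612.38130.
\bibitem{unknown} \emph{Stepsize-based acceleration of gradient descent with unknown smoothness constants}, arXiv:2612.49304.
\bibitem{dt} Y. Drori and M. Teboulle, \emph{Performance of first-order methods for smooth convex minimization: a novel approach}, Math. Program., 145 (2014).
\end{thebibliography}

\end{document}
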